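# The dual active set algorithm and the semismooth Newton method – Exponential Lower Bounds for Polyhedral Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the semismooth Newton method and the dual active set algorithm (DASA) need exponentially many iterations, in the worst case, to project a point onto a polyhedron. For each $n\ge2$ we construct a problem with $3n+1$ variables, $n+1$ equations and integer entries of $O(n)$ bits. On this problem DASA performs $2^n-1$ major iterations, and $k$ Newton iterations remove at most a fraction $(k+2)/2^{n-1}$ of the initial dual gap. The Newton bound holds for the exact line search and for every line search, monotone or not, that stays in the initial level set and accepts a nearly exact unit step. We also prove that penalizing the equations and raising the penalty with warm starts takes exponentially many iterations for every choice of penalty parameters.

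## 1. Introduction

Newton's method for convex piecewise quadratic functions has long been used to handle linear inequalities. Han [11] applied it to inconsistent systems in 1980, Madsen and Nielsen [16] to robust regression, and Mangasarian [18] to linear programming. It is a special case of the semismooth Newton method [20] and is the inner solver of augmented Lagrangian codes such as SSNAL [15] and QPALM [12]. A close relative is the dual active set algorithm (DASA) [7, 8], on which the projection code PPROJ [10] is built. These methods have finite termination properties and usually need few iterations.

Exponential examples are known for the simplex method [14], for complementary pivoting with a positive definite matrix [5], for the Lasso homotopy [17], and for Wolfe's minimum norm point algorithm [2]. Each of these methods brings in one index at a time, whereas a Newton step can change the entire active set. The negative results that we know for Newton-type active set methods are of a different kind: cycling without a line search [1], a linear lower bound for one globalization [4], and growth of the iteration count under mesh refinement [19]. To our knowledge, no superpolynomial lower bound was known for DASA or for the piecewise quadratic Newton method with a line search.

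In this paper, we establish such bounds for the problem

$$\min_{w\ge0}\ \tfrac12\|w-\bar w\|^2+\tfrac p2\|Mw-b\|^2,\qquad 0<p\le\infty, \tag{1.1}$$

where $p=\infty$ means that $Mw=b$ is imposed. Our motivation is the nonlinear programming algorithm NPASA of Diffenderfer and Hager [3]. Its subproblem solver PASA [9] relies on polyhedral projections, and its constraint step is analyzed in the form (1.1) and assigned to PPROJ. Section 5.1 of [3] shows that the solution of (1.1) converges at the rate $O(1/p)$, but the cost of computing it is not considered. We give one family of problems on which the following hold:

1. DASA performs $2^n-1$ major iterations.
2. The semismooth Newton method needs order $2^n$ iterations to halve the dual gap, with exact, Armijo, Goldstein, Wolfe or nonmonotone line searches.
3. Every continuation scheme that solves (1.1) by these methods for increasing values of $p$, ending at some $p\ge1$, needs at least $2^{n-2}$ iterations in total.

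When $p=\infty$, both methods are invariant under nonsingular transformations of the equations, so such preconditioning does not help.

Section 2 states the two algorithms. Section 3 constructs the problems and estimates the Newton directions. The iterates alternate between two phases, which are analyzed in Sections 4 and 5. The main results, Theorems 6.1 and 6.3, are proved in Section 6.

### 1.1. Notation

We write $z_+$ for the componentwise positive part of $z$, $z_F$ for the subvector indexed by $F$, and $\mathbf 1$ for a vector of ones. Iteration numbers are superscripts. If $r$ is affine and $d$ is the current search direction, then $\dot r=\nabla r\,d$.

The construction uses the parameter $T=15^{\gamma n}$, where $\gamma$ is a large absolute integer. We write $a=O_*(y)$ if $\|a\|\le2^{Cn}y$ for an absolute constant $C$ that does not depend on $T$, $p$, the iteration or the step size rule. Only finitely many such estimates occur and $\gamma$ is chosen last. Hence a quantity of size $O_*(T^{-1/2})$ is as small as we need.

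## 2. Dual Methods for Polyhedral Projection

Let $z(\lambda)=\bar w+M^{\mathsf T}\lambda$. The dual of (1.1) is the unconstrained minimization of

$$\Phi_p(\lambda)=\tfrac12\|z(\lambda)_+\|^2-b^{\mathsf T}\lambda+\tfrac1{2p}\|\lambda\|^2,$$

and a minimizer $\lambda$ gives the primal solution $z(\lambda)_+$. For an index set $F$, let $\Phi_{p,F}$ be the quadratic obtained by replacing $z(\lambda)_+$ with $z_F(\lambda)$, and put

$$\Phi^+_{p,F}(\lambda)=\Phi_{p,F}(\lambda)+\tfrac12\|z_{F^c}(\lambda)_+\|^2.$$

Every quadratic $\Phi_{p,F}$ that arises in our examples is strongly convex.

**Algorithm 1: Semismooth Newton method.** While $\nabla\Phi_p(\lambda^k)\ne0$:

1. Choose $F$ with $\{i:z_i(\lambda^k)>0\}\subseteq F\subseteq\{i:z_i(\lambda^k)\ge0\}$.
2. Compute $\omega=\arg\min\Phi_{p,F}$.
3. Choose $t_k>0$ and set $\lambda^{k+1}=\lambda^k+t_k(\omega-\lambda^k)$.

**Algorithm 2: DASA [7, 8].**

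1. Stop if $\nabla\Phi_p(\lambda)=0$. Otherwise begin a *major iteration* with $F=\{i:z_i(\lambda)>0\}$.
2. Compute $\omega=\arg\min\Phi_{p,F}$ and replace $\lambda$ by the minimizer of $\Phi_{p,F}^+$ on $[\lambda,\omega]$.
3. If $\lambda=\omega$ and $z_{F^c}(\lambda)\le0$, go to step 1. Otherwise add $\{i:z_i(\lambda)>0\}$ to $F$ and go to step 2.

An *iteration* of DASA is one execution of step 2. For Algorithm 1, let $g(t)=\Phi_p(\lambda^k+t(\omega-\lambda^k))$. We assume that one of the following holds throughout the run.

- **(EXACT)** $t_k$ minimizes $g$ on $[0,\infty)$.
- **(UNIT)** $\Phi_p(\lambda^{k+1})\le\Phi_p(0)$, and $t_k=1$ whenever both $g'(1)$ and $g(1)-g(0)-\tfrac12g'(0)$ lie in $[2^{-n}g'(0),0]$.

The two quantities in (UNIT) vanish when the Newton model is exact. The condition covers minimization over $[0,1]$, Armijo backtracking from $t=1$ with any decrease constant up to $1/2$, and its nonmonotone version [6]. For large $n$ it also covers the usual Goldstein and Wolfe searches that try $t=1$ first. When the test fails, the rule may choose any positive step that stays in the level set, even with full knowledge of the problem.

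## 3. A Family of Projection Problems

### 3.1. Overview and Problem Data

Fix $n\ge2$, and let $L=T^4$ and $R_i=(2^i-1)L$. For $x=(x_0,\dots,x_n)$ and each *level* $i=1,\dots,n$, define two *walls*

$$r_i^-(x)=x_{i-1}-x_i-1,\qquad r_i^+(x)=x_{i-1}+x_i-R_i.$$

Apart from $x_0$ and the unit offsets, the inequalities $r_i^\pm\le0$ define a Klee–Minty cube [14], with the right-hand sides used by Kitahara and Mizuno [13]. Define $c$ and $Q=\operatorname{diag}(q_i)$ as follows.

| | $i=0$ | $1\le i<n$ | $i=n$ |
|---|---|---|---|
| $c_i$ | $0$ | $3^i$ | $2^{n+1}9^n$ |
| $q_i$ | $T^{-2}$ | $25^iT^{-6}$ | $9^nT^{-4}$ |

For $\tau\ge1$, let

$$\varphi_\tau(x)=\tfrac12\sum_{i=1}^n\left[r_i^-(x)_+^2+r_i^+(x)_+^2\right]-c^{\mathsf T}x+\tfrac\tau2x^{\mathsf T}Qx.$$

Write the vector of all $2n$ walls as $Ax+a$. The data of (1.1) are

$$M=\begin{bmatrix}Q^{-1/2}A^{\mathsf T}&I\end{bmatrix},\qquad \bar w=\begin{bmatrix}a\\T^3\mathbf 1\end{bmatrix},\qquad b=Q^{-1/2}c+T^3\mathbf 1. \tag{3.1}$$

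All entries are integers with $O(n)$ bits, and the polyhedron contains $(0,b)$. With $\lambda=Q^{1/2}x$ and $\tau=1+1/p$, substitution gives

$$\Phi_p(\lambda)-\Phi_p(0)=\varphi_\tau(x)\qquad\text{whenever }\lambda>-T^3\mathbf 1. \tag{3.2}$$

The idea is as follows. Near a vertex of the cube, a unit Newton step releases every wall whose multiplier has the wrong sign. The weights $q_i$ then make the low coordinates move much faster than the high ones, which drives the iterate back into every released wall except the lowest. The net effect is a single simplex pivot. The coordinate $x_0$ ensures that the next unit step is again nearly exact.

**Lemma 3.1.** *On the set $\mathcal K=\{x:\varphi_1(x)\le0\}$ we have $x=O_*(T^4)$, $x_0=O_*(T^3)$, and, for $1\le i\le n$,*

$$r_i^\pm(x)_+=O_*(T^2),\qquad x_i\le x_n+O_*(T^2),\qquad r_i^-(x)+r_i^+(x)\le-L+O_*(T^3). \tag{3.3}$$

*Moreover, if $\Phi_p(\lambda)\le\Phi_p(0)$, then $x\in\mathcal K$ and $\lambda>-T^3\mathbf 1$.*

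*Proof.* Let $\rho$ be the largest of the numbers $r_i^\pm(x)_+$, and let $E=|x_0|+n(\rho+1)$. The definition of the walls gives $-E\le x_i\le R_i+E$ and $x_i\le x_n+n(\rho+1)$. On $\mathcal K$,

$$\tfrac12\rho^2+\tfrac12T^{-2}x_0^2\le c^{\mathsf T}x=O_*(T^4+|x_0|+\rho).$$

Thus $\rho=O_*(T^2)$ and $x_0=O_*(T^3)$. The last bound in (3.3) follows from $r_i^-+r_i^+=2x_{i-1}-R_i-1$ and $R_i-2R_{i-1}=L$.

These estimates give $Q^{1/2}x=O_*(T^2)$ on $\mathcal K$, and $\mathcal K$ contains $\{\varphi_\tau\le0\}$. By (3.2), the convex set $\{\Phi_p\le\Phi_p(0)\}$ meets the open set $\{\lambda>-T^3\mathbf 1\}$ in the nonempty compact set $Q^{1/2}\{\varphi_\tau\le0\}$. Being connected, it equals this compact set. ∎

We may therefore regard the algorithms as acting on $\varphi_\tau$, with iterates in $\mathcal K$. A wall is *active* if its index belongs to $F$. By (3.3), each level has at most one active wall. We call the level *occupied* or *vacant* accordingly.

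### 3.2. Ordering of the Vertices

For $s\in\{-1,+1\}^n$, write $r_i=r_i^{s_i}$. Define the vertex $v(s)$ by $v_0=0$, with $v_i=v_{i-1}$ if $s_i=-1$ and $v_i=R_i-v_{i-1}$ if $s_i=+1$. Define the *digits* $\epsilon_i$ and the *index* $\nu$ of $s$ by

$$\epsilon_{n+1}=-1,\qquad\epsilon_i=-s_i\epsilon_{i+1},\qquad\nu=\sum_{i:\,\epsilon_i=+1}2^{i-1}.$$

This is the classical Gray code ordering of the cube. When $\nu<2^n-1$, let $j$ be the lowest level with $\epsilon_j=-1$. Let $s'$ be $s$ with $s_j$ reversed, and let $\zeta=r_j^{-s_j}$ be the opposite wall at level $j$.

For an interval of levels $B=[m,l]$, define $u^B$ to be zero outside $B$, with $u^B_l=1$ and $u^B_{i-1}=-s_iu^B_i$ for $m<i\le l$.

**Lemma 3.2.**

- **(a)** *We have $v_n(s)=\nu L$. If $x\in\mathcal K$ and $r_i(x)\ge0$ for all $i$, then $x_n=\nu L+O_*(T^3)$.*
- **(b)** *The index of $s'$ is $\nu+1$, and its first digit is $-\epsilon_1$. If $l\ge j$ and $\epsilon_{l+1}=-1$, then $u_j^{[j,l]}=-s_j$.*
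- **(c)** *If $x\in\mathcal K$ and $r_i(x)\ge-T$ for all $i\ne j$, then*

$$x_n=\nu L-r_j(x)+O_*(T^3)=(\nu+1)L+\zeta(x)+O_*(T^3). \tag{3.4}$$

*Proof.* Induction on $i$ gives $v_i=L\sum\{2^{m-1}:1\le m\le i,\ \epsilon_m\ne\epsilon_{i+1}\}$, so $v_n=\nu L$. The difference $e=x-v(s)$ satisfies

$$e_0=O_*(T^3),\qquad s_ie_i+e_{i-1}=r_i(x)+O(1).$$

Together with (3.3), this proves (a).

Reversing $s_j$ reverses exactly the digits $\epsilon_1,\dots,\epsilon_j$, which adds one to $\nu$. If $\epsilon_{l+1}=-1$, then downward induction gives $u_i^{[j,l]}=-\epsilon_{i+1}$. Hence $u_j^{[j,l]}=s_j\epsilon_j=-s_j$, which proves (b).

Under the hypothesis of (c), the recursion for $e$ gives $e=-r_j(x)u^{[j,n]}+O_*(T^3)$. The same argument for $s'$ gives $x-v(s')=\zeta(x)u^{[j,n]}+O_*(T^3)$. The last components of these identities give (3.4). ∎

### 3.3. Estimates for the Newton Direction

Let $x\in\mathcal K$ be an iterate, let $d$ be its Newton direction, and let $s$ agree with the active walls. Put $\mu_i=r_i(x+d)$ at occupied levels. Put $\mu_i=0$ at vacant levels and for $i=n+1$. Define

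$$f=c-\tau Qx,\qquad\xi(x)=-\tau T^{-2}x_0,\qquad h=2^{n+1}/\tau.$$

The Newton equations are

$$\tau q_id_i+s_i\mu_i+\mu_{i+1}=f_i\quad(1\le i\le n),\qquad\xi(x+d)=\mu_1, \tag{3.5}$$

$$s_id_i+d_{i-1}=\mu_i-r_i(x)\quad(i\text{ occupied}). \tag{3.6}$$

For $\tau\le2^{n+3}$, Lemma 3.1 yields

$$f_i=3^i+O_*(T^{-2})\quad(1\le i<n),\qquad f_n=\tau q_n(hL-x_n)=O_*(1). \tag{3.7}$$

In particular, $f_1+\dots+f_{l-1}\le3^l/2-1$ for $1\le l\le n$.

Each vacant level $m$ starts a *block* $[m,l]$, where $l+1$ is the next vacant level, or $n+1$ if there is none. The indices below the first vacant level, including $0$, form the *base*. For an interval of levels $B$, define its *speed*

$$\alpha_B=\frac{f^{\mathsf T}u^B}{\tau\sum_{i\in B}q_i}.$$

**Lemma 3.3.** *Suppose that $x\in\mathcal K$ and $1\le\tau\le2^{n+3}$.*

- **(a)** *We have $\mu=O_*(1)$ and $d=\sum_B\alpha_Bu^B+O_*(T^3)$, where the sum is over the blocks.*
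- **(b)** *If $B$ ends at $l<n$, then $\alpha_B>0$, both $\alpha_B/T^6$ and $T^6/\alpha_B$ are $O_*(1)$, and $|\alpha_{B'}|\le\frac38\alpha_B$ for every $B'$ that ends above $l$. If $B$ ends at $n$, then $|\alpha_B-(hL-x_n)|\le L/10$.*
- **(c)** *We have $\mu_i>0$ at every occupied level of a block.*
- **(d)** *Suppose that the base is $[0,l]$ with $l\ge1$ and $\epsilon_{l+1}=-1$. If $l=n$, suppose also that $x_n\le(h-\frac12)L$. Then $\epsilon_i\mu_i\ge f_l-3^l/2\ge1$ for $1\le i\le l$.*

*Proof.* Let $B'=[m,i]$ be an initial segment of a block. Multiplying (3.5) by the entries of $u^{B'}$ and summing gives

$$\mu_{i+1}=(f-\tau Qd)^{\mathsf T}u^{B'}. \tag{3.8}$$

(a) Let $\bar\mu=\max_i|\mu_i|$. The last equation in (3.5), followed by (3.6), gives $d_i=O_*(T^3+T^2\bar\mu)$ on the base. On a block $B=[m,l]$, (3.6) gives $d_i=d_lu_i^B+O_*(T^2+\bar\mu)$. Since $\mu_{l+1}=0$, (3.8) then gives $d_l=\alpha_B+O_*(T^2+\bar\mu)$. It follows that $\tau q_id_i=O_*(1+\bar\mu T^{-2})$ for all $i\ge1$. Solving (3.5) from the top down, we obtain $\bar\mu=O_*(1+\bar\mu T^{-2})$. Hence $\bar\mu=O_*(1)$, and the formula for $d$ follows.

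(b) If $l<n$, then $\frac123^l\le f^{\mathsf T}u^B\le\frac323^l$ and $q_l\le\sum_Bq_i\le\frac{25}{24}q_l$. Therefore

$$\tfrac{12}{25}\left(\tfrac3{25}\right)^lT^6\le\tau\alpha_B\le\tfrac32\left(\tfrac3{25}\right)^lT^6.$$

This gives the ratio $3/8$ for intervals that end below $n$. If $l=n$, then $\sum_Bq_i=q_n(1+O_*(T^{-2}))$ and $|f^{\mathsf T}u^B-f_n|\le3^n/2\le\tau q_nL/18$. The stated estimate follows from (3.7). Such a speed is $O_*(T^4)$, so it also satisfies the ratio bound.

(c) Let $i$ be an occupied level of the block $B=[m,l]$, and let $B'=[m,i-1]$. On $B'$ we have $u^B=\pm u^{B'}$. By (3.8), (a) and (b),

$$\mu_i=\left(1\mp\frac{\alpha_B}{\alpha_{B'}}\right)f^{\mathsf T}u^{B'}+O_*(T^{-3})>0.$$

(d) For $1\le i\le l$, part (a) gives $\tau q_id_i=O_*(T^{-1})$. Multiplying (3.5) by $-\epsilon_{i+1}$ yields

$$\epsilon_i\mu_i=\epsilon_{i+1}\mu_{i+1}-\epsilon_{i+1}f_i+O_*(T^{-1}).$$

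We sum from $i$ to $l$ and use $\mu_{l+1}=0$ and $\epsilon_{l+1}=-1$ to obtain $\epsilon_i\mu_i\ge f_l-3^l/2$. The right side is at least $1$ by (3.7). When $l=n$, this uses $f_n\ge9^n/2$. ∎

## 4. Analysis for Phase One

In phase one, the iterates travel along one edge of the cube. We call an iterate $x$ a *departure point* for $s$ if $\nu<2^n-1$ and the following hold.

- **(D1)** Level $j$ is vacant, $r_i(x)>0$ whenever $\epsilon_i=+1$, and $r_i(x)\ge-T$ for all $i>j$.
- **(D2)** $\epsilon_1\xi(x)\ge0$.
- **(D3)** Either $\zeta(x)\le-L/4$ or every level above $j$ is occupied.

We call $x$ an *arrival point* for $s$ if its active walls are exactly $r_1,\dots,r_n$ and $|\mu_1-\xi(x)|\ge1$. Under (EXACT), both definitions also require that no wall has a value greater than $\sqrt T$.

**Lemma 4.1.** *Suppose that an iterate is a departure point for $s$ and that $h\ge\nu+2$. Then Algorithm 1 either runs forever without occupying level $j$, or reaches an arrival point for $s'$ after one or more steps. Each of these steps has $t<1$ and leaves every active wall positive. All of these iterates satisfy*

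$$x_n\le(\nu+1)L+O_*(T^3). \tag{4.1}$$

*Proof.* Consider an iterate that satisfies (D1) and (D2). By (3.3), its active walls are among $r_1,\dots,r_n$. The base is $[0,j-1]$, and every vacant level has digit $-1$. Let $\alpha$ be the speed of the block that starts at $j$. Lemmas 3.2(b) and 3.3(a) give

$$\dot\zeta=\alpha+O_*(T^3),\qquad\dot r_j=-\alpha+O_*(T^3). \tag{4.2}$$

We distinguish two cases.

**Case 1: Some level above $j$ is vacant.** Let $i>j$ be vacant, and let $B$ be the block that ends at $i-1$. By Lemma 3.3(a) and (b),

$$\dot r_i=d_{i-1}+s_id_i\ge\tfrac58\alpha_B-O_*(T^3)\ge\tfrac12\alpha_B. \tag{4.3}$$

The wall $r_i$ is at least $-T$ before the step and at most $O_*(T^2)$ after it. Since $T^6/\alpha_B=O_*(1)$, this forces $t<1$. For the lowest such $i$ we have $\alpha_B=\alpha$, so (4.2) and the first inequality in (4.3) give

$$\dot\zeta\le2\dot r_i. \tag{4.4}$$

**Case 2: Every level above $j$ is occupied.** The only block is $[j,n]$. By Lemma 3.3(b), (3.4) and (4.2),

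$$\zeta+\dot\zeta\ge(h-\nu-1)L-L/10-O_*(T^3)\ge L/2.$$

Since $\zeta\le0$, we have $\dot\zeta\ge L/2$. A step $t\ge1$ would make $\zeta\ge L/2$, contrary to (3.3). Hence $t<1$.

In both cases $r_j$ decreases. Every active wall has $\mu_i>0$, by Lemma 3.3(c) above level $j$ and by Lemma 3.3(d) below it. Its new value $(1-t)r_i+t\mu_i$ is therefore positive. The walls $r_i$ at vacant levels above $j$ increase by (4.3). The new value of $\xi$ is $(1-t)\xi+t\mu_1$. Here $\mu_1=0$ if $j=1$, while $\mu_1>0$ and $\epsilon_1=+1$ if $j>1$. Thus (D2) and the inequalities in (D1) are preserved, and level $j$ stays vacant until $\zeta$ becomes active. Inequality (4.1) follows from (3.3) and (3.4).

Occupied levels stay occupied, so all steps of Case 1 precede those of Case 2. While level $i>j$ is vacant, $r_i$ increases by $O_*(T^2)$ in total. By (4.4), the steps of Case 1 together raise $\zeta$ by at most $O_*(T^2)$. By (D3), they leave $\zeta$ negative. Consequently $\zeta$ can become active only after a step of Case 2, and the active walls are then exactly those of $s'$.

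At that iterate, (4.1) gives $x_n\le(h-\frac12)L$. Lemm 3.3(d) applies to $s'$ and, with Lemma 3.2(b), gives $-\epsilon_1\mu_1\ge1$. Together with (D2), this yields $|\mu_1-\xi|\ge1$.

It remains to check the bound $\sqrt T$ under (EXACT). An active wall retains this bound because $\mu=O_*(1)$. Put

$$D=-g'(0)=\sum_{i\text{ occupied}}(\mu_i-r_i(x))^2+\tau d^{\mathsf T}Qd. \tag{4.5}$$

No active wall becomes negative, so the equation $g'(t)=0$ reads

$$\sum r(x+td)\,\dot r=(1-t)D,$$

where the sum is over the inactive walls that have become positive. In Case 1, $D=O_*(T^6)$ and each of these walls has $T^6/\dot r=O_*(1)$ with $\dot r>0$. In Case 2, $D=O_*(T^4)$ and the only such wall is $\zeta$, with $\dot\zeta\ge T^4/2$. In either case the new positive values are $O_*(1)$, and hence at most $\sqrt T$. ∎

## 5. Analysis for Phase Two

Phase two consists of the single step taken from an arrival point.

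**Lemma 5.1.** *Suppose that an iterate is an arrival point for $s$ and that $h\ge\nu+1$. If $\nu<2^n-1$, then the next iterate is a departure point for $s$. If $\nu=2^n-1$, then it is the minimizer of $\varphi_\tau$.*

*Proof.* Let $r$ denote the vector of active wall values at $x$. Lemmas 3.2(a) and 3.3 give

$$d=O_*(T^3),\qquad\mu=O_*(1),\qquad\epsilon_i\mu_i\ge1\quad(1\le i\le n).$$

By (3.3), all opposite walls are below $-L/2$ on $[x,x+d]$. On this segment, $\varphi_\tau$ therefore equals its quadratic model minus $\frac12\sum_i\min\{r_i,0\}^2$. Hence

$$g(1)-g(0)-\tfrac12g'(0)=-\tfrac12\sum_{\mu_i<0}\mu_i^2,\qquad g'(1)=-\sum_{\mu_i<0}\mu_i(\mu_i-r_i). \tag{5.1}$$

Since $r\ge0$, both quantities are nonpositive and of size $O_*(\|\mu-r\|)$. On the other hand, (3.5) gives

$$\tau q_0d_0^2=T^2(\mu_1-\xi)^2/\tau\ge T^2/\tau. \tag{5.2}$$

By (4.5),

$$|g'(0)|\ge\|\mu-r\|^2+T^2/\tau\ge2T\|\mu-r\|/\sqrt\tau.$$

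The quantities in (5.1) are thus $O_*(|g'(0)|/T)$, and (UNIT) forces $t=1$.

Under (EXACT), we have $\mu-r=O_*(\sqrt T)$. Along the search line, $\varphi_\tau$ is strongly convex with modulus at least (5.2). Since $g'(1)\le0$,

$$0\le t-1\le\frac{\tau|g'(1)|}{T^2(\mu_1-\xi)^2}=\frac{O_*(T^{-3/2})}{(\mu_1-\xi)^2}.$$

Under either rule, the new values of $r_i$ and $\xi$ are therefore $\mu_i+O_*(T^{-1})$ and $\mu_1+O_*(T^{-1})$. If $\nu<2^n-1$, this proves (D1), (D2) and the bound $\sqrt T$, while (D3) follows from (3.3). If $\nu=2^n-1$, then all $\mu_i$ are positive. In that case $t=1$ and $\nabla\varphi_\tau(x+d)=0$. ∎

The next result transfers the analysis to DASA.

**Lemma 5.2.** *In the situations of Lemmas 4.1 and 5.1, DASA takes the same steps as Algorithm 1 with $F=\{i:z_i>0\}$ and line minimization over $[0,1]$. Its major iterations end exactly at the phase two steps.*

*Proof.* This version of Algorithm 1 satisfies (UNIT). After a phase one step, $z_F>0$, so $\Phi^+_{p,F}$ and $\Phi_p$ agree near the new iterate. By convexity, the two line searches have the same minimizer. Since $t<1$, the major iteration continues, and the updated set $F$ is again $\{i:z_i>0\}$. This set has grown, since otherwise $g'(t)=-(1-t)D<0$. Hence phase one is finite.

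In a phase two step, $z_{F^c}<0$ on the whole segment. Thus $\Phi^+_{p,F}=\Phi_{p,F}$ there, and DASA moves to $\omega$ and ends the major iteration. ∎

## 6. Lower Bounds for the Two Algorithms

We can now combine the two phases.

**Theorem 6.1 (Exponential Lower Bound).** *Let $n\ge2$ and $1\le p\le\infty$. Consider problem (1.1) with the data (3.1) and the starting point $\lambda^0=0$.*

- **(a)** *DASA performs exactly $2^n-1$ major iterations.*
- **(b)** *Under (EXACT) or (UNIT), Algorithm 1 performs at least $2^n$ iterations, and its iterates satisfy*

$$\Phi_p(\lambda^k)-\min\Phi_p\ \ge\ \left(1-\frac{k+2}{2^{n-1}}\right)\bigl(\Phi_p(0)-\min\Phi_p\bigr). \tag{6.1}$$

*Proof.* Here $\tau\le2$, so $h\ge2^n$. The point $x=0$ is a departure point for $s=(-1,\dots,-1)$, whose index is zero. By Lemmas 4.1 and 5.1, the iterates pass through the indices $0,1,\dots,2^n-1$ in order, unless they remain in some phase one forever. Each increase of the index costs at least two iterations. This proves the count in (b). Part (a) follows from Lemma 5.2.

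The departure point of index $\nu$ is not reached before iteration $2\nu$. Hence (4.1) gives $x_n^k\le(k/2+1)L+O_*(T^3)$. By (3.3),

$$-\varphi_\tau(x^k)\le c^{\mathsf T}x^k\le(c_n+3^n)(k/2+1)L+O_*(T^3)\le\tfrac34(k+2)c_nL.$$

No wall is positive at $(0,\dots,0,R_n)$, and $R_n\le hL$. Therefore

$$-\min\varphi_\tau\ge c_nR_n-\tfrac\tau2q_nR_n^2\ge\tfrac12c_nR_n\ge\tfrac382^nc_nL.$$

Dividing these bounds and using (3.2) proves (6.1). ∎

The example is nondegenerate. By the proof of Lemma 5.1, no component of $z(\lambda)$ vanishes at the solution, and the columns of $M$ that belong to positive variables include $I$. Thus strict complementarity and linear independence of the active constraints both hold.

The bound for DASA is sharp up to the constant in the exponent. Each major iteration decreases $\Phi_p$ and ends at the minimizer of some $\Phi_{p,F}$. A problem with $N$ variables and finite $p$ therefore needs at most $2^N$ major iterations.

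We next consider continuation in $p$. For this we need to locate the solutions of the intermediate problems. We interpret the minimizer for $\tau=\infty$ as $x=0$.

**Lemma 6.2.** *Let $1\le\tau'<\tau\le\infty$, and suppose that $h=2^{n+1}/\tau$ and $h'=2^{n+1}/\tau'$ satisfy $h+3\le\min\{h',2^n\}$. For the iteration on $\varphi_{\tau'}$, the minimizer $x$ of $\varphi_\tau$ is a departure or arrival point with index $\nu\le h+1$.*

*Proof.* The case $\tau=\infty$ was noted above. Otherwise $\varphi_\tau(x)\le0$, so $x\in\mathcal K$.

**Case 1: $\tau\ge2^{n+3}$.** Here $h\le1/4$. If $x_n\ge0.6L$, then

$$\tfrac\tau2q_nx_n^2\ge1.2\,c_nx_n>c^{\mathsf T}x$$

by (3.3), which contradicts $\varphi_\tau(x)\le0$. Hence $x_i\le0.6L+O_*(T^2)$ for $i\ge1$, and every $r_i^+$ is at most $-L/4$. With $\mu_i=r_i^-(x)_+$ and $\mu_{n+1}=0$, stationarity reads

$$\tau q_0x_0=-\mu_1,\qquad\tau q_ix_i=c_i+\mu_i-\mu_{i+1}\quad(i\ge1).$$

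We claim that $x_i>x_{i+1}$ for $1\le i<n$. This is immediate if $\mu_{i+1}>0$. If $\mu_{i+1}=0$, then

$$\tau x_i\ge c_i/q_i>c_{i+1}/q_{i+1}\ge\tau x_{i+1}.$$

Also $x_n>0\ge x_0$. It follows that $r_1^-<0$, $x_0=0$, and $r_i^->-1$ for $i\ge2$. Finally, $\mu_{i+1}\le\mu_i+c_i$ gives $\mu_i\le3^n$. Thus $x$ is a departure point of index zero.

**Case 2: $\tau<2^{n+3}$.** Use the active set chosen by the algorithm at $x$, and apply Section 3.3 with the old parameter $\tau$. Then $d=0$, $\mu\ge0$, and $s_i\mu_i+\mu_{i+1}=f_i$.

Some level $m<n$ is vacant or has $s_m=+1$. Otherwise $\mu_n=f_{n-1}+\mu_{n-1}>0$, so all levels are occupied and the index is $0$ or $2^n-1$. In the first case $f_n<0$, that is, $x_n>hL\ge L/4$. In the second case $f_n>0$, that is, $x_n<hL\le(2^n-3)L$. Both contradict Lemma 3.2(a).

For this level, $\mu_m+\mu_{m+1}=f_m$. Moreover, $|\mu_{i+1}-\mu_i|\le f_i$ for every $i<n$. Hence

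$$0\le\mu_i\le3^n/2,\qquad|x_n-hL|=\frac{\mu_n}{\tau q_n}\le L/18. \tag{6.2}$$

Since $d=0$, Lemma 3.3(a) and (b) rule out a block that ends below $n$. Thus at most one level is vacant.

Suppose that level $j$ is vacant, and choose $s_j$ so that $\epsilon_j=-1$. Lemma 3.3(d) and $\mu\ge0$ show that all lower digits equal $+1$. Parts (c) and (d) show that all active walls are positive. Also $\xi=\mu_1$, which gives (D2). Thus $x$ is a departure point, and this property does not depend on the value of $\tau$. By (3.4) and (6.2), $\nu\le h+1$.

Suppose instead that no level is vacant. Lemma 3.2(a) and (6.2) give $\nu\le h+1$. When $\tau$ is replaced by $\tau'$, the value of $\xi$ stays in $[0,3^n/2]$. By Lemma 3.3(d), the new $\mu_1$ has magnitude at least $(9^n-3^n)/2$. Thus $x$ is an arrival point. ∎

**Theorem 6.3 (Lower Bound for Continuation).** *Let $0<p_1<\dots<p_N\le\infty$ be arbitrary, with $p_N\ge1$. Solve (1.1) with the data (3.1) for these parameters in turn, starting the first stage from $\lambda=0$ and each later stage from the preceding dual solution. If each stage uses DASA, or Algorithm 1 under (EXACT) or (UNIT), then the total number of iterations is at least $2^{n-2}$.*

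*Proof.* Put $H_0=0$ and $H_m=\min\{2^{n+1}/(1+1/p_m),\,2^n\}$, so that $H_N=2^n$. Let $K_m$ be the number of iterations in stage $m$. We claim that

$$K_m\ge H_m-H_{m-1}-3. \tag{6.3}$$

We may assume that the right side is positive. By Lemma 6.2, the stage starts at a departure or arrival point of index $\nu_0\le H_{m-1}+1$. By Lemmas 4.1, 5.1 and 5.2, it either never ends or performs at least one iteration for each integer $\nu$ with $\nu_0\le\nu\le H_m-2$. This proves (6.3).

The minimizers for distinct values of $\tau$ are distinct, since a common minimizer would satisfy $Qx=0$, while $\nabla\varphi_\tau(0)\ne0$. Hence $K_m\ge1$, and (6.3) gives $4K_m\ge H_m-H_{m-1}$. Summing over $m$ completes the proof. ∎

Finally, the bounds carry over to the settings of [11] and [8].

**Corollary 6.4.** *For each $n\ge2$, the following hold with rational entries of $O(n)$ bits.*

- **(a)** *Han's method needs at least $2^n$ iterations to find the least squares solution of some system of $4n+2$ linear inequalities in $n+1$ unknowns.*
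- **(b)** *DASA needs $2^n-1$ major iterations on some separable, strictly convex quadratic network flow problem with $2n+3$ nodes and $6n+2$ arcs.*

*Proof.* (a) Han's method is the semismooth Newton method with exact line search, applied to half the sum of squared violations. Up to a constant, the smooth part of $\varphi_1$ is $\frac12\sum_iy_i^2$, where $y=\lambda-Q^{-1/2}c=O_*(T^3)$ on $\mathcal K$. For $|y_i|<T^4$,

$$y_i^2=\left(4T^4+\tfrac35y_i\right)_+^2+\left(3T^4-\tfrac45y_i\right)_+^2-25T^8.$$

These $2n+2$ terms and the $2n$ walls define the system. As in Lemma 3.1, its objective agrees with $\varphi_1$, up to a constant, near the initial level set. Theorem 6.1(b) applies.

(b) Take nodes with potentials $\pi_i$ and $\pi_i'$ for $0\le i\le n$, and one node of potential zero. For the components of $z$, take

$$\pi_{i-1}-\pi_i-1,\quad\pi_i'-\pi_{i-1}'-1,\quad\pi_i-\pi_{i-1}'-R_i,\quad\pi_{i-1}-\pi_i'-R_i\qquad(1\le i\le n),$$

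together with $T^3+\sqrt{q_i}\,\pi_i$ and $T^3-\sqrt{q_i}\,\pi_i'$ for $0\le i\le n$. Take the linear term $-\sum_i\sqrt{q_i}\,b_i(\pi_i-\pi_i')$. Each component of $z$ depends on one potential difference, so this is the dual of a quadratic network flow problem.

The dual function is invariant under $(\pi,\pi')\mapsto(-\pi',-\pi)$. The subproblems have unique minimizers, so DASA started at zero remains in the subspace $\pi'=-\pi$. On that subspace the dual function equals $2\Phi_\infty(Q^{1/2}\pi)$, with each component of $z$ appearing twice. Theorem 6.1(a) applies. ∎

In contrast with part (b), separable convex quadratic flow problems can be solved in strongly polynomial time [21].

## 7. Conclusion

We have shown that DASA and the line search semismooth Newton method are exponential in the worst case, even for sparse and nondegenerate projection problems. Standard line searches, transformations of the equations, and continuation in the penalty parameter each fail to remove this behavior. The generalized Hessians at the iterates have condition number $2^{O(n)}$, so no iteration bound can be polynomial in the dimension and the logarithm of the condition number.

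The results concern Algorithms 1 and 2 in exact arithmetic. They do not cover trust region methods, step size rules outside (EXACT) and (UNIT), or the additional first-order phase of the PPROJ code. Whether one of these devices gives a polynomial bound remains to be determined.
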